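# How Far Below 2? Defending a Network with Locally Shared Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tran-Thanh and Wu gave a 2-approximation, in the sense of resource augmentation, for defending a network with shared resources, and asked whether the ratio can be improved. We study how far it can be improved when sharing is local. Suppose that resources are shared only within clusters of at most $s$ nodes, while attacks spread along all edges of a network of maximum degree $\Delta$. We give a randomized algorithm with ratio $2-\Omega(1/(s^2\log^{3/2}(s\Delta)))$ that runs in polynomial time for fixed $s$. Under the Unique Games Conjecture, a proof of which was announced in 2026, we show that ratio $2-O(\log^{10}s/s^2)$ is NP-hard for every large constant $s$, even when $\Delta\le s^6$. For this degree bound, the two results determine the possible saving over 2 to be $1/s^2$, up to logarithmic factors. With no bound on the clusters, we obtain ratio $2-\Omega(1/(\Delta^3\log\Delta))$ in randomized polynomial time. Under the same conjecture, a polynomial dependence on $\Delta$ is NP-hard to avoid.

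## 1 Introduction

Network security games ask how a limited resource should be spread over targets that are linked to one another. In the model of Li, Tran-Thanh and Wu [LTW20], a link plays two roles. The resource placed at one end helps to protect the other, and an attack that is not contained at one end spreads to the other. In applications, the first effect often has a much shorter reach than the second.

**Example 1.1.** Hospitals are organized in small regional groups, and members of a group can draw on each other's stock of medicine. An infection can move between any two hospitals that exchange patients, whether or not they belong to the same group.

If nothing is shared, the problem is solved exactly by maximum flow [LTW20]. The general problem is NP-hard, and LP rounding matches the optimal defense using twice the resource. Whether this factor can be improved is the main open problem of [LTW20]. Their LP cannot take advantage of local sharing, because its integrality gap is already 2 on two nodes. We show that semidefinite programming can, and we prove a lower bound on what any efficient algorithm can achieve.

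### 1.1 Related Work

Protection that extends to neighboring targets was studied in [GAV15]. Bai et al. [BLY+21] consider contagious attacks with reallocation and additive losses. For that different objective, they give a bi-criteria $(2,2)$-approximation and rule out $(2-\delta,2-\delta)$ under the Unique Games Conjecture (UGC) of Khot [Kho02].

The closest results concern vertex cover, which is the special case described at the end of Section 2. Ratio $2-\delta$ is hard for vertex cover under the UGC [KR08]. Recent preprints prove both the UGC [Ope26a] and this hardness [Ope26b]. On graphs of degree $\Delta$, the best ratio is $2-\Theta(\log\log\Delta/\log\Delta)$, by the algorithm of Halperin [Hal02] and the UGC-based bound of Austrin, Khot and Safra [AKS11]. These results transfer to network defending as lower bounds, but they leave room for a saving that is inverse logarithmic in $\Delta$. We show that sharing makes the saving polynomially small.

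Our rounding starts from the Gaussian perturbation of Charikar, Makarychev and Makarychev [CMM09], and its analysis uses a reweighting theorem of Cohen et al. [CLM+15]. Our reduction follows the framework of [KKMO07, Rag08]. It also uses pairwise independence as in [AM09], a rotation argument of Kindler and O'Donnell [KO12], and expanders as in [PY91]. Its intermediate problem is a robust promise constraint satisfaction problem of the kind studied in [BGS23, BCG+26]. For us, the important quantity is the dependence on the arity.

### 1.2 Our Results

Call two nodes *sharing neighbors* if they are joined by an edge of positive weight. A *cluster* is a connected component of the graph formed by these edges. Let $s$ bound the number of nodes in a cluster, so that $s=1$ is the isolated model of [LTW20]. Let $\Delta\ge2$ bound the degree, counting all edges.

**Theorem 1.1 (Clustered Model).** *There is a randomized algorithm with approximation ratio $2-\Omega\big(1/(s^2\log^{3/2}(s\Delta))\big)$ whose running time is $2^{O(s)}$ times a polynomial in the input size.*

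Our main result is that the exponent 2 cannot be lowered. We state the UGC as a hypothesis to make the dependence explicit. By [Ope26a], the hypothesis holds.

**Theorem 1.2 (Problem Hardness).** *Assume the UGC. There is a constant $C$ such that, for every sufficiently large constant $s$, achieving ratio $2-C\log^{10}s/s^2$ is NP-hard on networks with clusters of size at most $s$ and degree at most $s^6$. This holds even when all weights, thresholds and values lie in $\{0,1\}$.*

The ratio 2 can also be improved without any bound on the clusters. Suppose that every node has fewer than $d$ sharing neighbors, and that every node with a positive threshold has fewer than $k$. We can always take $k\le d\le\Delta+1$.

**Theorem 1.3 (Approximation Algorithm).** *There is a randomized polynomial-time algorithm with approximation ratio $2-\Omega\big(1/(kd^2\log\Delta)\big)$.*

The instances of Theorem 1.2 have $d\le s$ and $k=O(\log^4 s)$. Hence the exponent of $d$ in this bound cannot be lowered either, under the same hypothesis.

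**Corollary 1.4.** *Assume the UGC and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For large constants $s$ and $\Delta$, the best ratio achievable in randomized polynomial time is*

1. *$2-\widetilde\Theta(s^{-2})$ on networks with clusters of size at most $s$ and degree at most $s^6$;*
2. *between $2-\widetilde O(\Delta^{-1/3})$ and $2-\widetilde\Omega(\Delta^{-3})$ on networks of degree at most $\Delta$.*

Here the tildes hide powers of $\log s$ and $\log\Delta$, respectively.

## 2 Model Description

We use the model of [LTW20]. The network is a connected undirected graph $G(V,E)$ with $n$ nodes and weights $w_{uv}\ge0$. Each node $u$ has thresholds $0\le\mathsf{LB}_u\le\mathsf{UB}_u$ and values $0\le g'_u\le g_u$.

**Definition 2.1 (Strategy and Result).** A *defending strategy* places resource $r_u\ge0$ at each node, with total $R$. The *defending power* of $u$ is $p_u=r_u+\sum_{v\in N(u)}w_{uv}r_v$, where $N(u)$ is the set of neighbors of $u$. An attack on $u$ gains

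1. $g_u$, if $p_u<\mathsf{LB}_u$;
2. $g'_u$, if $\mathsf{LB}_u\le p_u<\mathsf{UB}_u$ and some neighbor $v$ has $p_v<\mathsf{LB}_v$;
3. nothing otherwise.

The *defending result* is the largest gain of an attack. An algorithm is *$\rho$-approximate* if its result with resource $R$ is at most the optimal result with resource $R/\rho$.

**Demands and Clauses.** Fix a target result $\alpha\ge 0$, and let $A=\{u:g_u>\alpha\}$ and $B=\{u:g'_u>\alpha\}$. The result is at most $\alpha$ exactly when

- $p_u\ge\mathsf{LB}_u$ for every $u\in A$, and
- $p_u\ge\mathsf{UB}_u$ or $p_v\ge\mathsf{LB}_v$, for every edge with $u\in B$ and $v\notin A$.

Conditions that contain a zero threshold always hold, so we discard them. We scale each remaining inequality to the form $a(r)=\sum_u a_ur_u\ge1$ and call it a *demand*. Each condition is then a *clause* $\{a,b\}$, possibly with $a=b$, which requires one of its demands to be met. A node has at most two demands, and a demand lies in at most $\Delta$ clauses.

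Let $R^*$ be the least total resource that satisfies all clauses. It suffices to find, for each of the at most $2n+1$ relevant targets, a feasible allocation of expected cost at most $(2-\delta)R^*$. By Markov's inequality, the cost is then at most $(2-\delta/2)R^*$ with probability at least $\delta/4$. We repeat $O(n/\delta)$ times and return the smallest target that fits the budget. This is $(2-\delta/2)$-approximate with high probability. As usual, we ignore numerical precision in solving semidefinite programs and sampling Gaussians.

**Vertex Cover.** Given a graph, replace each vertex $v$ by nodes $v^+,v^-$ joined by an edge of weight 1, with

$$
(\mathsf{LB},\mathsf{UB},g,g')=(0,1,1,1)\ \text{ at } v^+,\qquad(\mathsf{LB},\mathsf{UB},g,g')=(1,1,0,0)\ \text{ at } v^-. \tag{1}
$$

Replace each edge $uv$ by an edge $u^+v^-$ of weight 0. For $\alpha=0$, the value $R^*$ is the size of a minimum vertex cover. So some dependence on $\Delta$ is needed in Theorem 1.1, even for $s=2$.

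## 3 Algorithm for the Clustered Model

We select a demand from each clause at random, and then meet the selected demands by solving an LP. The main task is to bound the value of this LP.

### 3.1 Selecting the Demands

Our relaxations have a unit vector $v_0$ and a unit vector $v_a$ for each demand. The intended solution has $v_a=v_0$ if $a$ is met, and $v_a=-v_0$ otherwise. We therefore require

$$
\langle v_0-v_a,\,v_0-v_b\rangle=0\qquad\text{for every clause }\{a,b\}. \tag{2}
$$

With $m_a=\langle v_0,v_a\rangle$, this says that $m_a+m_b=\|v_a+v_b\|^2/2$. Call $a$ *eligible* if $m_a\ge-1/2$. Every clause contains an eligible demand.

Take parameters $\eta,L>0$ with $\eta L\le1/2$, and put $\tau=\eta^2L^2$. Draw a standard Gaussian vector $\xi$ and define

$$
x(y)=\langle y,\,v_0+\eta\xi\rangle,\qquad x_a=x(v_a).
$$

From each clause, select an eligible demand with the largest $x_a$. Call a demand *exceptional* if it is selected and $x_a<-\tau$.

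**Lemma 3.1.** *Each demand is exceptional with probability at most $2\Delta e^{-L^2/2}$.*

*Proof.* Suppose that $a$ is selected from $\{a,b\}$ and $x_a<-\tau$. If $b$ is not eligible, then $m_a>1/2$, and so $|\langle\xi,v_a\rangle|>L$. If $b$ is eligible, put $y=v_a+v_b$ and write $\langle\xi,y\rangle=\|y\|Z$ with $Z$ standard normal. Then

$$
2x_a\ge x_a+x_b=\|y\|^2/2+\eta\|y\|Z\ge-\eta^2Z^2/2,
$$

and so $|Z|>L$. Either event has probability at most $2e^{-L^2/2}$, and $a$ lies in at most $\Delta$ clauses. ∎

### 3.2 Meeting the Selected Demands

**Relaxation.** A *pattern* $\omega$ assigns a sign to each demand of a cluster. Its cost $c(\omega)$ is the least resource that meets all demands with $\omega_a=1$, which is the value of an LP on that cluster. For each cluster we introduce a distribution $\pi$ on its patterns. In addition to (2), we require

$$
\mathbb E_\pi\,\omega_a=m_a,\qquad \mathbb E_\pi\,\omega_a\omega_b=\langle v_a,v_b\rangle
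$$

for all demands $a,b$ of the cluster. We minimize the sum of $\mathbb E_\pi c(\omega)$ over the clusters. This semidefinite program has size $2^{O(s)}\mathrm{poly}(n)$ and value at most $R^*$.

We round it with

$$
L=\sqrt{C_0\ln(s\Delta)},\qquad\Lambda=500sL^2,\qquad\eta=\frac1{\Lambda L},
$$

where $C_0$ is a sufficiently large absolute constant.

**Mixing Patterns.** Fix a cluster, and let $H$ be its set of eligible demands. We may assume $1\le|H|\le2s$. Restrict the patterns to $H$, which can only lower their costs. By Carathéodory's theorem, we may also assume that the support $\Omega$ of $\pi$ has size at most $5s^2$, keeping the first two moments and the expected cost.

For $\nu\in\mathbb R^\Omega$, write $\nu(f)=\sum_\omega\nu_\omega f(\omega)$. Put $f_a(\omega)=\omega_a$ and $\bar c=\pi(c)$. If $\nu\ge0$, then adding the optimal allocations of the patterns with weights $\nu$ gives $a(r)\ge(\nu(1)+\nu(f_a))/2$. Hence, whenever $\nu(1)+\kappa>0$,

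$$
\text{all demands with }\nu(f_a)\ge\kappa\text{ can be met at total cost }\frac{2\nu(c)}{\nu(1)+\kappa}. \tag{3}
$$

Taking $\nu=\pi$ and $\kappa=-1/2$ shows that all of $H$ can be met at cost $4\bar c$. In particular, $\bar c>0$ and $c(\omega)\le4\bar c$ for all $\omega$.

**Lemma 3.2.** *The demands $a\in H$ with $x_a\ge-\tau$ can be met at expected cost at most $(2-\eta/(320s))\,\bar c$.*

The idea is that the numbers $x_a$ usually keep a distance of about $\eta/s$ from zero. If we had $\nu\ge0$ with $\nu(f_a)=x_a$ for all $a$, then (3) would turn this distance into a saving. The natural choice $\nu_\omega=\pi_\omega+\eta\sqrt{\pi_\omega}\,\zeta_\omega$, with $\zeta$ Gaussian, can be negative on rare patterns. We therefore reveal the randomness in rounds, and track $x_a$ exactly only while its sign is in doubt. These rounds occur only in the analysis.

**Fact 3.3** ([CLM+15, Theorem 2]). *Given a real matrix $U$ with $q$ columns and a number $\theta_i>0$ for each row, there is a diagonal matrix $W$ with entries in $[0,1]$ such that $\sum_{i:W_{ii}\ne1}\theta_i\le q$ and $P_{ii}\le\theta_i$ for all $i$. Here $P$ is the orthogonal projection onto the column space of $WU$.*

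*Proof of Lemma 3.2.* Put $\lambda_t=2^{-t}$, and let $T$ be the least integer with $\lambda_T\le1/(160sL)$. Then $\lambda_T>1/(320sL)$ and $T\le L^2$.

**The Rounds.** Start with $x_a^0=m_a$ and $\nu^0=\mu^0=\pi$. The vector $\mu^t$ is the part of $\pi$ not yet used. We maintain $0\le\mu^t\le\pi$ and $\mu^t(1)\le\lambda_t^2$. In round $t$, the *undecided* demands are

$$
Q_t=\{a\in H:\ |x_a^j|\le3L\eta\lambda_j\text{ for all }j\le t\}.
$$

Stop if $t=T$ or $|Q_t|>\Lambda^2\lambda_t^2/4$.

Otherwise, apply Fact 3.3 to the matrix $(\sqrt{\mu^t_\omega}\,\omega_a)_{\omega\in\Omega,\,a\in Q_t}$ with $\theta_\omega=\Lambda^2\pi_\omega$. If $Q_t$ is empty, take $W=I$ and $P=0$. Put $e_\omega=W_{\omega\omega}^2\mu^t_\omega$, draw a fresh standard Gaussian $\zeta\in\mathbb R^\Omega$, and set

$$
\mu^{t+1}=\mu^t-e,\qquad
x_a^{t+1}=x_a^t+\eta\sum_\omega\sqrt{e_\omega}\,\omega_a\zeta_\omega,\qquad
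\nu^{t+1}_\omega=\nu^t_\omega+\eta\sqrt{e_\omega}\,(P\zeta)_\omega .
$$

The invariant is preserved, because $\mu^{t+1}(1)\le\sum_{W_{\omega\omega}\ne1}\pi_\omega\le|Q_t|/\Lambda^2\le\lambda_{t+1}^2$. Since $P$ fixes the vector $(\sqrt{e_\omega}\,\omega_a)_\omega$ for each $a\in Q_t$, induction gives

$$
\nu^0(f_a)=x^0_a\ \text{ for }a\in H,\qquad \nu^{t+1}(f_a)=x_a^{t+1}\ \text{ for }a\in Q_t. \tag{4}
$$

Let $\sigma$ be the round in which we stop, and put $\nu=\nu^\sigma$. Obtain $x$ from $x^\sigma$ by one last update with $e=\mu^\sigma$.

This $x$ has the same distribution as in the algorithm. Indeed, for each $z\in\mathbb R^H$, the quantity

$$
\exp\Big(\mathrm i\langle z,x^t\rangle-\tfrac{\eta^2}{2}\textstyle\sum_\omega\mu^t_\omega\langle z,\omega\rangle^2\Big)
$$

is a bounded martingale that ends at $\exp(\mathrm i\langle z,x\rangle)$. So $x$ is Gaussian with means $m_a$ and covariances $\eta^2\pi(f_af_b)=\eta^2\langle v_a,v_b\rangle$.

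**The Good Event.** Consider a sum of conditionally centered Gaussian increments whose conditional variances always total at most $V$. Its absolute value exceeds $L\sqrt V$ with probability at most $2e^{-L^2/2}$.

For $\nu_\omega-\pi_\omega$ we can take $V=\eta^2\Lambda^2\pi_\omega^2=\pi_\omega^2/L^2$, by the bound on $P_{\omega\omega}$. For $x_a-x_a^t$ we can take $V=\eta^2\lambda_t^2$. The same value works for $\nu(f)-\nu^t(f)$ whenever $|f|\le1$, since $P$ is a contraction.

Put $X=\nu(c)/\bar c-1$ and $Y=\nu(1)-1$. Both have mean zero and variance $O(\eta^2)$. Except with probability $\delta_0=O(s^2+sT)e^{-L^2/2}$, all of the following hold:

1. $\nu\ge0$;
2. $|x_a-x_a^t|\le L\eta\lambda_t$ and $|\nu(f_a)-\nu^t(f_a)|\le L\eta\lambda_t$, for all $a\in H$ and $t\le\sigma$;
3. $|X|\le4L\eta$ and $|Y|\le L\eta$.

**The Margin.** Let $\kappa=2L\eta\lambda_T$ if $Q_\sigma$ is empty, and $\kappa=-3L\eta\lambda_\sigma$ otherwise. We claim that, on the good event, $x_a\ge-\tau$ implies $\nu(f_a)\ge\kappa$.

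For $a\in Q_\sigma$, this follows from (4). Otherwise, let $t$ be the first round with $a\notin Q_t$. Then $\nu^t(f_a)=x_a^t$ and $|x_a^t|>3L\eta\lambda_t$. If $x_a^t<0$, then $x_a<-2L\eta\lambda_T<-\tau$. If $x_a^t>0$, then $\nu(f_a)\ge2L\eta\lambda_T\ge\kappa$. This proves the claim.

Next we bound $\mathbb E\kappa$. Set $Q_t=\emptyset$ for $t>\sigma$. Conditioned on $a\in Q_t$, we have $|x_a|\le4L\eta\lambda_t$ with probability at least $1/2$. Unconditionally, this event has probability at most $4L\lambda_t$, because $x_a$ is Gaussian with variance $\eta^2$. Hence

$$
\mathbb E|Q_t|\le16sL\lambda_t .
$$

By Markov's inequality, $\Pr[Q_T\ne\emptyset]\le1/10$, and $\Pr[\sigma=t]\le64sL/(\Lambda^2\lambda_t)$ for $t<T$. Since $\kappa\ge2L\eta\lambda_T-5L\eta\lambda_\sigma\mathbf 1[Q_\sigma\ne\emptyset]$, we get

$$
\mathbb E\kappa\ \ge\ \tfrac32L\eta\lambda_T-\frac{320\,TsL^2\eta}{\Lambda^2}\ \ge\ \frac{\eta}{320s}.
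$$

**The Cost.** On the good event, (3) bounds the cost by

$$
2\bar c\,\frac{1+X}{1+Y+\kappa}=2\bar c\,\big(1+X-Y-\kappa+O(\tau)\big).
$$

Outside the good event the cost is at most $4\bar c$. By Cauchy–Schwarz, restricting to the good event changes the expectation of $X-Y-\kappa$ by $O(\sqrt{\delta_0})$. So the expected cost is at most

$$
2\bar c\,\Big(1-\frac{\eta}{320s}+O(\tau)+O(\sqrt{\delta_0})\Big).
$$

As $\tau=\eta/(500sL)$, the error terms total at most $\eta/(640s)$ when $C_0$ is large. ∎

By Lemma 3.1, exceptional demands add at most $4\bar c\cdot4s\Delta e^{-L^2/2}\le\bar c\,\eta/(640s)$ to the expected cost of the cluster. Summing over the clusters gives expected cost at most $(2-\eta/(640s))R^*$. Since $\eta/s=\Omega(1/(s^2L^3))$, Theorem 1.1 follows.

## 4 Hardness Results

We build a cluster with about $s$ pairs of complementary demands. One unit of resource meets a demand from every pair, provided that the choices form a codeword. Fewer than two units suffice only if the choices form a linear threshold pattern, and there are very few such patterns.

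We then add noise of rate $\varepsilon$. It spoils only about an $\varepsilon$ fraction of the clusters of the intended solution. For a solution that encodes no labeling, it disturbs each single choice with probability $\Omega(\sqrt\varepsilon)$. Almost every cluster then needs two units once $\sqrt\varepsilon$ is slightly above $1/s$. This is the source of the exponent 2.

### 4.1 Codewords and Threshold Patterns

For large $s$, set

$$
M=\Big\lfloor\frac{s}{2000\ln s}\Big\rfloor,\qquad q=\lceil5\ln^3M\rceil,\qquad\ell=\Big\lfloor\frac{M}{16q\ln M}\Big\rfloor,\qquad\varepsilon=\frac2{\ell^2}.
$$

Let $t$ be a power of two in $[216\ln M,\,432\ln M]$, and put $K=tM$. Then $4K\le s$ and $\varepsilon=\Theta(\log^{10}s/s^2)$.

Fix $y_1,\dots,y_M\in\{\pm1\}^q$ with $|\langle y_i,y_j\rangle|\le q/\ln M$ for all $i\ne j$. Such vectors exist, since by Hoeffding's inequality a random pair fails with probability at most $2M^{-5/2}$.

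Let $\mathcal T$ be the set of strings $(\operatorname{sign}\langle y_j,z\rangle)_{j\le M}$, where $z\in\mathbb R^q$ is orthogonal to no $y_j$. Counting the regions of a hyperplane arrangement [Cov65] gives

$$
|\mathcal T|\le2\sum_{i<q}\binom{M-1}{i}\le M^q .
$$

Index $K$ positions by pairs $(l,j)\in[t]\times[M]$, viewed as $t$ groups of size $M$. Let $\mathsf H$ be a Hadamard matrix of order $t$. For each $e\in[t]$ and $i\in[q]$, take the string with entry $\mathsf H_{le}\,(y_j)_i$ at position $(l,j)$, together with its negation. These $2qt$ strings are the *codewords*. They have two properties.

- **(P1)** If a real linear combination of codewords has no zero entry, then its sign pattern lies in $\mathcal T^t$. Indeed, its entries in each group have the form $\langle y_j,z\rangle$.
- **(P2)** A uniformly random codeword has mean zero. Its entries in different groups are uncorrelated, and its entries $(l,i)$ and $(l,j)$ have correlation $\langle y_i,y_j\rangle/q$.

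Let $\mathcal D$ be the distribution that gives a uniform codeword with probability $1-\varepsilon$, and a uniform string in $\{\pm1\}^K$ otherwise.

For an integer $J$, let $X_1,\dots,X_K\in\{\pm1\}^J$ be the rows of a matrix with $J$ independent columns drawn from $\mathcal D$. Define $Z_1,\dots,Z_K\in\mathbb R^J$ in the same way, using centered Gaussian columns with the covariance of $\mathcal D$.

**Lemma 4.1.** *Let $F:\mathbb R^J\to[-1,1]$ be measurable and odd. Given $Z_1,\dots,Z_K$, draw independent signs $b_i$ with means $F(Z_i)$. Then $\Pr[b\in\mathcal T^t]\le M^{-3}$.*

*Proof.* By (P2), the groups are independent. Since $(1-1/72)^t\le M^{-3}$, it suffices to show that the signs of one group fall outside $\mathcal T$ with probability at least $1/72$.

Within a group, write $Z_j=\sqrt{1-\varepsilon}\,h_j+\sqrt\varepsilon\,\xi_j$. Here the $h_j$ are standard Gaussian vectors whose pairwise correlations have absolute value at most $\varrho=1/\ln M$. The $\xi_j$ are standard Gaussian vectors, independent of each other and of the $h_j$. Put

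$$
\varphi(h)=\Pr[b_j=1\mid h_j=h]\cdot\Pr[b_j=-1\mid h_j=h],\qquad S=\sum_{j\le M}\varphi(h_j).
$$

Given all the $h_j$, the signs are independent, so each string has probability at most $\prod_j(1-\varphi(h_j))\le e^{-S}$. Thus

$$
\Pr[(b_j)_{j\le M}\in\mathcal T\mid h_1,\dots,h_M]\le M^qe^{-S}. \tag{5}
$$

We first bound $\mu=\mathbb E\varphi(h_j)$ from below. Let $N(\rho)$ be the probability that two signs drawn according to $F$ at $\rho$-correlated Gaussian points differ. Then $2\mu=N(1-\varepsilon)$. The Hermite expansion of $F$ shows that $N$ is nonincreasing on $[0,1]$, and $N(0)=1/2$ because $F$ is odd.

Following [KO12], take independent standard Gaussian vectors $U,U'$, and draw a sign at each point $\cos(i\pi/2\ell)\,U+\sin(i\pi/2\ell)\,U'$ for $i=0,\dots,\ell$. If the first and last signs differ, then some consecutive pair differs. So $1/2\le\ell\,N(\cos(\pi/2\ell))$. As $1-\varepsilon\le\cos(\pi/2\ell)$, we obtain

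$$
\mu\ge\frac1{4\ell},\qquad \mathbb ES=M\mu\ge4q\ln M .
$$

Next we bound the second moment. Gaussian hypercontractivity [OD14, Chapter 11] gives $\mathbb E\varphi(h_i)\varphi(h_j)\le\|\varphi\|_{1+\varrho}^2$ for $i\ne j$. Since $0\le\varphi\le1$ and $\mu\ge1/M$, this is at most $\mu^{2-2\varrho}\le e^2\mu^2$. Hence

$$
\mathbb ES^2\le M\mu+e^2M^2\mu^2\le9(\mathbb ES)^2 .
$$

By the Paley–Zygmund inequality, $S\ge2q\ln M$ with probability at least $1/36$. In that event the right side of (5) is at most $1/2$. ∎

### 4.2 A Hard Constraint Problem

A *unique game* is a bipartite multigraph with a permutation $\pi_{uv}$ of $[J]$ on each edge. A labeling of the vertices by $[J]$ satisfies an edge if $\pi_{uv}$ maps the label of its right end $u$ to the label of its left end $v$.

The UGC states that for every $\delta>0$ there is a $J$ for which it is NP-hard to distinguish two cases: some labeling satisfies a $1-\delta$ fraction of the edges, or none satisfies more than a $\delta$ fraction. The graph may be taken left-regular [KR08].

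For $f=\sum_I\hat f(I)\prod_{i\in I}x_i$, write $\mathrm{Inf}_i(f)=\sum_{I\ni i}\hat f(I)^2$. The operator $T_{1-\gamma}$ multiplies $\hat f(I)$ by $(1-\gamma)^{|I|}$. We use the invariance principle in the following form.

**Fact 4.2** ([Mos10, IM12]). *Fix $\mathcal D$, a Lipschitz function $\Psi:\mathbb R^K\to\mathbb R$, and $\gamma,\zeta\in(0,1)$. There is a $\theta>0$, independent of $J$, with the following property. If $f:\{\pm1\}^J\to[-1,1]$ and all influences of the multilinear polynomial $\tilde f=T_{1-\gamma}f$ are at most $\theta$, then*

$$
\big|\,\mathbb E\Psi(\tilde f(X_1),\dots,\tilde f(X_K))-\mathbb E\Psi(\tilde f(Z_1),\dots,\tilde f(Z_K))\,\big|\le\zeta .
$$

**Lemma 4.3.** *Assume the UGC. Given a list of $K$-tuples of literals over $\pm1$ variables, it is NP-hard to distinguish the following cases.*

- *Yes: some assignment makes at least a $1-2\varepsilon$ fraction of the tuples codewords.*
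- *No: every assignment puts at most a $2M^{-3}$ fraction of the tuples in $\mathcal T^t$.*

*Proof.* Put $\gamma=\varepsilon/(2K)$ and $\zeta=M^{-3}/2$. Let $\Psi(z)$ be the probability that independent signs form a string in $\mathcal T^t$, when their means are the numbers $z_i$ clipped to $[-1,1]$. This function is Lipschitz. Take $\theta$ from Fact 4.2, and start from a unique game with $\delta<\min\{\gamma,\ \zeta\gamma\theta^2/4\}$.

The literals are the pairs $(u,x)$, where $u$ is a right vertex and $x\in\{\pm1\}^J$. We identify $(u,-x)$ with the negation of $(u,x)$. An assignment is thus a family of odd functions $f_u$. Write $(x\circ\pi)_j=x_{\pi(j)}$, and generate a tuple as follows.

1. Choose a uniform left vertex $v$, and $K$ independent uniform edges at $v$, with right ends $u_1,\dots,u_K$.
2. Draw $X_1,\dots,X_K$. Resample each bit uniformly and independently with probability $\gamma$, obtaining $X'_1,\dots,X'_K$.
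3. Output the literals $(u_i,\ X'_i\circ\pi_{u_iv})$ for $i\le K$.

Since $K$ and $J$ are constants and $\varepsilon,\gamma$ are rational constants, we can list all outcomes with the right multiplicities in polynomial time.

Suppose that a labeling satisfies a $1-\delta$ fraction of the edges. Let $f_u$ return the coordinate indexed by the label of $u$. The tuple is then a codeword unless one of three things happens: a chosen edge is violated, the column at the label of $v$ is not a codeword, or a bit of that column is resampled. These events have total probability at most $K\delta+\varepsilon+K\gamma\le2\varepsilon$.

Conversely, suppose that more than a $2M^{-3}$ fraction of the tuples lie in $\mathcal T^t$. Put $f_v(x)=\mathbb E_u f_u(x\circ\pi_{uv})$, averaging over the edges at $v$, and let $\tilde f_v=T_{1-\gamma}f_v$. Given $v$, the tuple lies in $\mathcal T^t$ with probability $\mathbb E\Psi(\tilde f_v(X_1),\dots,\tilde f_v(X_K))$.

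If all influences of $\tilde f_v$ are at most $\theta$, this probability is at most $M^{-3}+\zeta$. This follows from Fact 4.2 and Lemma 4.1, applied to the odd function obtained by clipping $\tilde f_v$. So at least a $\zeta$ fraction of the left vertices have a coordinate of influence above $\theta$. Label each of them by such a coordinate.

Influences are convex and at most 1. Hence, for at least a $\theta/2$ fraction of the edges at such a vertex, the matching coordinate has influence at least $\theta/2$ in $T_{1-\gamma}f_u$. The influences of $T_{1-\gamma}f_u$ sum to at most $1/\gamma$, so at most $2/(\gamma\theta)$ of them are this large. Label $u$ by one of these coordinates at random. The expected fraction of satisfied edges is at least $\zeta\gamma\theta^2/4>\delta$. ∎

### 4.3 The Network

**Reduction.** Take an instance of Lemma 4.3. An *occurrence* is a position in a tuple. Let $D$ be the least even integer with $D\ge(3K/\varepsilon)^2$. By repeating the whole list, we may assume that every variable has sufficiently many occurrences. Let $N$ be the resulting number of tuples.

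On the occurrences of each variable, build a $D$-regular graph whose nontrivial eigenvalues have absolute value at most $3\sqrt D$. For fixed even $D$, such graphs can be constructed in polynomial time on every large enough number of vertices [Alo21, Theorem 1.3]. By the expander mixing lemma, if no edge joins two sets of occurrences of a variable, then one of the sets has density at most $3/\sqrt D\le\varepsilon/K$.

The network is as follows.

1. Each occurrence $o$ has two nodes $o^+,o^-$, with thresholds and values as in (1).
2. Each tuple has one *depot* for each of the $2qt$ codewords. All thresholds and values of a depot are 0.
3. Let $o$ be position $i$ of a tuple. The depot of codeword $c$ in that tuple is joined with weight 1 to $o^b$, where $b$ is the value of the variable that makes the literal equal to $c_i$.
4. For each ordered pair $(o,o')$ of adjacent occurrences in an expander, $o^+$ is joined to $o'^-$ with weight 0.
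5. A path of weight-0 edges through all the depots makes the network connected.

A cluster has at most $2K+2qt\le s$ nodes. Each occurrence node has $qt=O(\log^4s)$ sharing neighbors. Since $D=O(M^6/\log^{14}M)$, all degrees are at most $s^6$.

Call an occurrence node *weak* if its power is below 1. The defending result is 0 exactly when no edge from step 4 has two weak ends.

**Completeness.** Take an assignment as in the Yes case. If a tuple is a codeword, put one unit on the corresponding depot. For every other tuple, put one unit on each of two depots with opposite codewords. Whenever a variable has value $b$, none of its nodes $o^b$ is weak. So the result is 0, using resource at most $(1+2\varepsilon)N$.

**Canonical Transformation.** Now take any strategy with result 0. As in [LTW20], we first normalize it. Move all resource from each occurrence node to an adjacent depot. No occurrence node loses power, because its sharing neighbors are depots joined to it with weight 1. So the result remains 0.

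**Soundness.** For each variable, the occurrences with $o^+$ weak and those with $o^-$ weak are joined by no expander edge. We can therefore give the variable a value $b$ such that at most an $\varepsilon/K$ fraction of its nodes $o^b$ are weak. Discard every tuple that contains one of these weak nodes. There are $KN$ occurrences in all, so we discard at most $\varepsilon N$ tuples.

Consider a remaining tuple whose depots hold amounts $r_c$ with $\sum_c r_c<2$. Let $b_i$ be the value of its $i$-th literal. The node for this value is not weak, so

$$
\sum_{c:\,c_i=b_i}r_c\ \ge\ 1\ >\sum_{c:\,c_i=-b_i}r_c .
$$

Thus $(b_i)_{i\le K}$ is the sign pattern of $\sum_c r_c\,c$, and it lies in $\mathcal T^t$ by (P1). In the No case, this happens for at most $2M^{-3}N\le\varepsilon N$ tuples. So the strategy uses resource at least $2(1-2\varepsilon)N$.

Finally, set $R=(2-8\varepsilon)(1+2\varepsilon)N$, which is less than $2(1-2\varepsilon)N$. A $(2-8\varepsilon)$-approximate algorithm with resource $R$ achieves result 0 in the Yes case, and no strategy does so in the No case. Since $\varepsilon=\Theta(\log^{10}s/s^2)$, Theorem 1.2 follows.

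## 5 Resource Augmentation for General Networks

Large clusters have too many patterns to list. We keep the selection rule of Section 3.1, and instead attach vectors to the resources themselves.

**Pieces.** For a node $u$, let $b_1<b_2<\cdots$ be the distinct numbers $1/a_u$ over the demands with $a_u>0$, and put $b_0=0$. For each $i$, create a *piece* $j=(u,i)$ of length $h_j=b_i-b_{i-1}$. If $a_u>0$ and $b_i\le1/a_u$, we put $a_j=a_u$ and say that $a$ *uses* $j$. Otherwise we put $a_j=0$.

Each piece is used by at least one and at most $2d$ demands. Each demand uses at most $2dk$ pieces and satisfies $\sum_ja_jh_j\le k$.

Given an allocation $r$, fill the pieces of each node $u$ in order with its resource $r_u$, discarding any excess. The resulting amounts $y_j\in[0,h_j]$ satisfy

$$
\sum_ja_jy_j=\sum_u\min\{a_ur_u,1\}.
$$

This number lies in $[0,k]$, and it is at least 1 if $a$ is met. Conversely, adding up any nonnegative amounts $y_j$ at each node gives an allocation with the same total and $a(r)\ge\sum_ja_jy_j$.

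**Relaxation.** Introduce a vector $z_j$ for each piece, intended to be $y_jv_0$. Write $\bar z_j=\langle z_j,v_0\rangle$ and $e_a=\sum_ja_jz_j-(v_0+v_a)/2$. We minimize $\sum_j\bar z_j$ subject to (2) and

$$
\|z_j\|^2\le h_j\bar z_j,\qquad\|e_a\|^2\le k\,\langle e_a,v_0\rangle . \tag{6}
$$

In the intended solution, $e_a$ is $v_0$ times a number in $[0,k]$. So this program has value at most $R^*$, and it has polynomial size.

**Rounding.** Choose a large absolute constant $C_1$, and then a large absolute constant $C_2$. Select demands as in Section 3.1, with

$$
L=\sqrt{C_2\ln\Delta},\qquad\eta=\frac1{C_1kdL^2},\qquad\beta=\frac\eta{100d}.
$$

Note that $k\tau=100\beta/C_1$. Call a piece *small* if $\bar z_j<\tau h_j$, and *large* otherwise.

Call a demand $a$ *regular* if it is not exceptional and $|\langle\xi,y\rangle|\le L\|y\|$ holds for $y=v_0$, for $y=e_a$, and for $y=z_j$ whenever $a$ uses $j$. Put $\Gamma=x(v_0)-6k\tau$. Piece $j$ receives the amount given by the first rule that applies:

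1. $8\bar z_j$, if some demand using $j$ is not regular;
2. $0$, if $j$ is small;
3. $2x(z_j)/\Gamma$, if some demand using $j$ has $|x_a|\le\beta$;
4. $2x(z_j)/(\Gamma+\beta)$ otherwise.

**Feasibility.** Let $a$ be regular. Then $\Gamma\in[0.9,1.1]$. By (6), each piece used by $a$ satisfies $|x(z_j)-\bar z_j|\le\sqrt{\tau h_j\bar z_j}$. Hence $0\le x(z_j)\le2\bar z_j$ if it is large, and $x(z_j)\le2\tau h_j$ if it is small. In particular, the four rules always give nonnegative amounts.

With $\bar e=\langle e_a,v_0\rangle\ge 0$, we also have $x(e_a)\ge\bar e-\sqrt{k\tau\bar e}\ge-k\tau/4$. The small pieces contribute at most $2k\tau$ to $\sum_ja_jx(z_j)$. Therefore

$$
2\sum_{j\text{ large}}a_j\,x(z_j)\ \ge\ x(v_0)+x_a-\tfrac92k\tau\ \ge\ \Gamma+x_a+\tau . \tag{7}
$$

We now check that every selected demand $a$ is met.

- If $a$ is not regular, all its pieces follow rule 1. Since $a$ is eligible, (6) gives $\sum_ja_j\bar z_j\ge(1+m_a)/2\ge1/4$, which is enough.
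- If $a$ is regular and $x_a\le\beta$, then $x_a\ge-\tau\ge-\beta$. Each of its large pieces receives at least $2x(z_j)/\Gamma$, so (7) shows that $a$ is met.
- If $a$ is regular and $x_a>\beta$, each of its large pieces receives at least $2x(z_j)/(\Gamma+\beta)$. Again (7) shows that $a$ is met.

**Expected Cost.** By Lemma 3.1 and a union bound, rule 1 applies to a given piece with probability at most $\delta_1=\Delta^{O(1)}e^{-L^2/2}$. A small piece thus has expected cost at most $8\delta_1\bar z_j$.

Let $j$ be large. Each $x_a$ is Gaussian with variance $\eta^2$, so rule 3 applies with probability at most $2d\beta/\eta=1/50$. When it applies, it gives at most $5\beta\bar z_j$ more than rule 4 would. Whenever rule 1 does not apply,

$$
\frac{2x(z_j)}{\Gamma+\beta}=2\Phi+O(k\tau)\,\bar z_j,\qquad\text{where }\ \Phi=x(z_j)\big(1-\eta\langle\xi,v_0\rangle-\beta\big).
$$

We have $\mathbb E\Phi=(1-\beta-\eta^2)\bar z_j$. Also $\mathbb E\Phi^2=O(\bar z_j^2)$, because $\eta\|z_j\|\le\bar z_j/L$ for a large piece. By Cauchy–Schwarz, the expected cost of $j$ is at most

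$$
\big(2-2\beta+\beta/10+O(k\tau)+O(\sqrt{\delta_1})\big)\,\bar z_j\ \le\ (2-\beta)\,\bar z_j,
$$

by the choice of $C_1$ and $C_2$. The total expected cost is therefore at most $(2-\beta)R^*$. Since $\beta=\Omega(1/(kd^2\log\Delta))$, Theorem 1.3 follows.

The first part of Corollary 1.4 combines Theorems 1.1 and 1.2. The second combines Theorem 1.3 with Theorem 1.2 for $s=\lfloor\Delta^{1/6}\rfloor$.

## 6 Conclusion

The ratio 2 for network defending can be improved by a constant on networks of any fixed degree. Under the assumptions of Corollary 1.4, the possible saving is polynomially small in the degree, unlike for vertex cover. For clusters of size $s$ and degree at most $s^6$, it is $1/s^2$ up to logarithmic factors.

We have not determined the exponent in terms of the degree alone, which our bounds place between $1/3$ and $3$. It is also open whether the factor $k$ in Theorem 1.3 is needed, and whether the guarantee of Theorem 1.1 can be reached in time polynomial in $s$.
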